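# Bit-Exact Strong Lottery Tickets with Rounded Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

According to the Strong Lottery Ticket Hypothesis (SLTH), a large random network can be pruned, with no training, to imitate any smaller one. Quantized versions of the SLTH place the weights on a grid of spacing $\delta$, but they either keep the activations real or store every other layer with twice as many bits. We study the standard model of quantized inference, where all activations are rounded to one format, and we ask for tickets that match the target bit for bit on every input. In this model the known logarithmic guarantees fail by an exponential margin: a two-layer random network needs width $\tilde\Theta(1/\delta)$ to contain one typical linear neuron. If its hidden layer has spacing $\gamma\in[\delta^2,\delta]$, the required width is $\tilde\Theta(\gamma/\delta^2)$. We then show that depth removes the obstruction. With two more layers than the target, polylogarithmic overparameterization gives bit-exact tickets for all targets, with fixed-point or floating-point activations. With three more layers, logarithmic overparameterization suffices in fixed point, and this dependence on $\delta$ cannot be improved at any depth.

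## 1 Introduction

Pruning and quantization are two of the main ways to reduce the cost of a neural network. The Strong Lottery Ticket Hypothesis (SLTH) describes the power of the first: a random network that is a logarithmic factor wider than a target, and somewhat deeper, contains a subnetwork approximating that target (Pensia et al., 2020; Burkholz, 2022). The proofs create many scaled copies $u_ix$ of an activation $x$. They then solve a Random Subset Sum Problem (RSSP) to write a target weight as $\sum_{i\in S}v_iu_i$.

Kumar and Natale (2025, 2026) brought quantization into this theory. They draw all weights from a grid of spacing $\delta$, which makes exact representation possible. As they observe, a computer also stores activations with finite precision. They address this through a *mixed-precision* assumption, under which the layers holding the products $u_ix$ have precision $\delta^2$ (Kumar and Natale, 2026, Section 4.2). These products are then never rounded, so the ticket runs on a more precise machine than its target.

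In the standard model of quantized inference, each neuron accumulates an inner product exactly and rounds the result to a common format (Jacob et al., 2018; Park et al., 2024). This raises the question of whether a random network, *run on the same arithmetic as the target*, still contains that target exactly. Bounding the rounding errors does not answer it. A preactivation of the target can lie within $\delta^2$ of a rounding boundary, whereas each copy $u_ix$ carries an error of order $\delta$.

| Result | Activations | Guarantee | Depth | Width |
|---|---|---|---|---|
| Pensia et al. (2020) | real | error $\epsilon$ | $2\ell$ | $O(\log(1/\epsilon))$ |
| Burkholz (2022) | real | error $\epsilon$ | $\ell+1$ | $O(\log(1/\epsilon))$ |
| Kumar and Natale (2025, 2026) | real or mixed precision | exact or error $\epsilon$ | $2\ell$ | $O(\log(1/\delta))$ |
| Theorem 3 | fixed point | exact | $\ell+1$ | $\tilde\Theta(1/\delta)$ |
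| Theorem 2(a) | fixed or floating point | exact | $\ell+2$ | $O(\log^2(1/\delta))$ |
| Theorems 2(b) and 4 | fixed point | exact | $\ge\ell+3$ | $\Theta(\log(1/\delta))$ |

*Table 1: Dependence of the width on the precision, for a fixed $\ell$-layer target architecture. A tilde hides powers of $\log(1/\delta)$. The lower bound of Theorem 3 is for $\ell=1$ and at least three inputs.*

**Our contributions.** We show that the answer depends sharply on the number of extra layers.

**Theorem** (Informal version of Theorems 2–4). *Fix an $\ell$-layer architecture, and round all activations to multiples of $\delta$. With high probability, a random network contains every target exactly if it has*

- *depth $\ell+1$ and width $\tilde O(1/\delta)$, which is necessary up to logarithmic factors already for $\ell=1$;*
- *depth $\ell+2$ and width $O(\log^2(1/\delta))$; or*
- *depth $\ell+3$ and width $O(\log(1/\delta))$, which is necessary at every depth.*

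Table 1 places these bounds next to earlier ones. They have three consequences.

1. The SLTH holds exactly under the rounding of quantized inference. The failure probability is exponentially small in the overparameterization, and no norm bound on the target is needed.
2. For the usual simulation of one linear layer by two, the mixed-precision assumption is necessary. Up to logarithmic factors, each bit removed from the hidden layer doubles the required width.
3. One additional layer reduces the width from exponential to quadratic in the number of bits.

**Paper organization.** Section 2 discusses earlier work. Section 3 gives a subset sum theorem that controls rounding errors on all inputs at once. Section 4 states the main results and proves the polylogarithmic upper bounds. Section 5 lists what remains open. The appendices contain the remaining proofs.

## 2 Related Work

The SLTH grew out of the Lottery Ticket Hypothesis of Frankle and Carbin (2019) and experiments on pruning untrained networks (Ramanujan et al., 2020). Malach et al. (2020) proved it with polynomial overparameterization. Orseau et al. (2020) and Pensia et al. (2020) made the dependence on the error logarithmic, and the latter also proved a logarithmic lower bound for two-layer networks and linear targets. Burkholz (2022) reduced the depth from $2\ell$ to $\ell+1$ by keeping many replicas of each target neuron. We use her replication scheme. It has to be started from copies of the input, and this is the step that rounding obstructs.

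Diffenderfer and Kailkhura (2021) and Sreenivasan et al. (2021) proved existence theorems for binary weights and real activations. The closest works are those of Kumar and Natale (2025, 2026), described above. Park et al. (2024) studied the expressive power of networks with rounded activations and freely chosen weights. Ferré et al. (2026) proved an $\Omega(1/\epsilon)$ lower bound for pruning whole neurons. Our lower bounds allow arbitrary masks on individual weights.

**Subset Sum Problem.** Lueker (1998) showed that the subset sums of $O(\log(1/\epsilon))$ random numbers are $\epsilon$-dense in an interval. Da Cunha et al. (2023) simplified his analysis of the covered volume, and Kumar and Natale (2026) discretized it. Lemma 1 below is a variant of that argument. Restoring a discrete value from many noisy copies is an old idea, going back to von Neumann (1956). Here the errors are fixed once the weights are drawn, the weights that combine the copies are themselves random, and one mask must work for every input.

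## 3 Random Subset Sum with Rounding

Throughout, $\delta=2^{-k}$ with $k\ge1$, $M=1/\delta$, and $S_\delta=\delta\mathbb Z\cap[-1,1]$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $\|y\|_{\mathbb Z}$ for the distance from $y$ to the nearest integer.

**Definition 1.** A *format* is a set $\mathbb F$, with a set $D\subseteq\mathbb F$ of admissible inputs, of one of two kinds.

- *Fixed point:* $\mathbb F=\delta\mathbb Z\cap[-B,B]$ with $1\le B\le\infty$, and $D=S_\delta$.
- *Floating point:* $\mathbb F=\{a2^e: a,e\in\mathbb Z,\ |a|<2^p,\ e\ge e_0\}\cap[-B,B]$ with $1\le p\le k$ and arbitrary $e_0$ and $B$, and $D=\mathbb F$.

The map $Q:\mathbb R\to\mathbb F$ returns a nearest element of $\mathbb F$. Ties are broken by any fixed rule.

For positive $x\in D$, let $\lambda(x)$ be the distance from $x$ to the next smaller element of $\mathbb F$. In both kinds of format, $x/\lambda(x)\in\{1,\dots,M\}$, all multiples of $\lambda(x)$ in $[0,x]$ belong to $\mathbb F$, and no other element of $\mathbb F$ is closer to $x$ than $\lambda(x)$. Hence, for $0\le u\le1$ and real $y$,
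$$|Q(ux)-ux|\le\lambda(x)\Big\|\frac{ux}{\lambda(x)}\Big\|_{\mathbb Z},\qquad |y-x|<\frac{\lambda(x)}2\ \Longrightarrow\ Q(y)=x.\tag{1}$$

**Lemma 1** (Exact subset sums). *Let $N,K$ be positive integers. Let $Z_1,\dots,Z_t$ be independent integer random variables with $\mathbb P(Z_i=z)\ge\alpha/(2N+1)$ for all integers $|z|\le2N$. With probability at least $1-4KN^2e^{-\alpha\lfloor t/K\rfloor/2}$, every integer in $[-KN,KN]$ is a subset sum of the $Z_i$.*

The next theorem finds one subset whose rounded products reproduce a prescribed multiple of $x$ for every input $x$. What matters is that its constant is less than $1/2$.

**Theorem 1.** *Let $M\ge16$, let $t\ge C\log M$ be an integer, and let $\tau>0$. Fix $v_1,\dots,v_{120t}\in[3\tau/4,\tau]$, and let $u_1,\dots,u_{120t}$ be independent and uniform on $S_\delta\cap(1/2,1]$. With probability at least $1-e^{-ct}$, for every $A\in[20t\tau,40t\tau]$ there is a set $S$ such that*
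$$\Big|\sum_{i\in S}v_i\,Q(u_ix)-Ax\Big|\le\frac{13}{30}\,A\,\lambda(x)\qquad\text{for all positive }x\in D.$$

*Proof sketch.* The mean size of a rounding error is at most $\lambda(x)/4$, while the mean of $u_i$ is at least $3/4$. A sum with slope $A$ therefore has error at most about $A\lambda(x)/3$, and concentration makes this hold for all $x$. A small fraction of the terms is set aside to tune the slope by Lemma 1. Appendix A proves both statements. ∎

## 4 Rounded Activations and SLTH

Let $\sigma(y)=\max(0,y)$ and $\phi=Q\circ\sigma$, applied coordinatewise. We write $x^\pm=\sigma(\pm x)$.

**Definition 2.** A *rounded network* with widths $d_0,\dots,d_\ell$ is a map
$$f(\mathbf x)=Q\big(\mathbf W_\ell\,\phi(\mathbf W_{\ell-1}\cdots\phi(\mathbf W_1\mathbf x))\big),\qquad\mathbf x\in D^{d_0},$$
where $\mathbf W_i\in S_\delta^{d_i\times d_{i-1}}$. We denote the class of these maps by $\mathcal F_{d_0,\dots,d_\ell}$ and put $d=\max_{0\le i\le\ell}d_i$.

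A *random network* is a rounded network whose weights are independent and uniform on $S_\delta$. It *contains* $f$ if, after some of its weights are set to zero, its output equals $f(\mathbf x)$ for every $\mathbf x\in D^{d_0}$. The two networks use the same map $Q$ unless we say otherwise. As in Kumar and Natale (2026), there are no biases.

**Theorem 2** (Two or three extra layers). *Let $n\ge C\log(d\ell/\delta)$ be an integer. Each of the following random networks contains every $f\in\mathcal F_{d_0,\dots,d_\ell}$ simultaneously, with probability at least $1-e^{-cn}$.*

*(a) In any format, a network with $\ell+2$ layers and hidden widths at least*
$$Cnd_0\log(1/\delta),\quad Cnd_0,\quad nd_1,\ \dots,\ nd_{\ell-1}.$$

*(b) In a fixed-point format with $B\ge C\log(1/\delta)$, a network with $\ell+3$ layers and hidden widths at least*
$$Cnd_0,\quad Cnd_0,\quad Cnd_0,\quad nd_1,\ \dots,\ nd_{\ell-1}.$$

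For one extra layer, we also allow the first hidden layer to be more precise than the others.

**Theorem 3** (One extra layer). *Consider a fixed-point format with $\delta\le1/8$ and $B\ge2$. Let $\gamma\in[\delta^2,\delta]$ be a power of two, and put $q=\gamma/\delta^2$. Suppose that the first hidden layer of the random network is rounded to $\gamma\mathbb Z\cap[-B,B]$, and all its other layers to $\mathbb F$.*

*(a) Let $n\ge C\log(d\ell/\delta)$ be an integer. A random network with $\ell+1$ layers and hidden widths at least $Cn(d_0+q),nd_1,\dots,nd_{\ell-1}$ contains every $f\in\mathcal F_{d_0,\dots,d_\ell}$ simultaneously, with probability at least $1-e^{-cn}$.*

*(b) Let $\mathbf w\in S_\delta^{d_0}$ have at least three entries that are odd multiples of $\delta$. A two-layer random network with $m$ hidden neurons contains $\mathbf x\mapsto Q(\mathbf w\cdot\mathbf x)$ with probability at most*
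$$\frac{Cm\log^2(2q)}{q}.$$

**Theorem 4** (Any depth). *Consider a fixed-point format and a random network of any depth whose first hidden layer has $m\le c\log(1/\delta)$ neurons. With probability at least $1-C\delta^{1/16}$, none of its subnetworks outputs $x$ on every input $(x,0,\dots,0)$ with $x\in S_\delta\cap[0,1]$.*

**Remark 1.** The condition on $\mathbf w$ in Theorem 3(b) fails only for a fraction of targets that is exponentially small in $d_0$. Every class $\mathcal F_{d_0,\dots,d_\ell}$ has a member whose first output is the function in Theorem 4.

**Remark 2.** Theorem 2 extends to all larger depths, because an added layer of width $2nd_0$ can pass on the copies of the input by Step 2 of its proof. So the customary depth $2\ell$ admits polylogarithmic overparameterization for every $\ell\ge2$, although it does not for $\ell=1$.

To prove Theorem 2, we first treat a single input. The identity is a much easier target than a general weight, since its values stay half a step away from every rounding boundary. The rounding of a later layer can therefore erase the errors made in earlier ones.

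**Lemma 2** (Copying an input). *Let $t=\lceil C_0\log M\rceil$, where $C_0$ is a large enough absolute constant. Consider a random block with one input, all of whose neurons apply $\phi$, and which has either*

*(a) two layers, of widths $Ct^2$ and $Ct$, in any format; or*

*(b) three layers of width $Ct$, in a fixed-point format with $B\ge60t$.*

*With probability at least $1-e^{-ct}$, the block can be pruned so that $t$ neurons of its last layer output $x^+$ for every $x\in D$. The same holds for $x^-$.*

*Proof.* By symmetry we treat $x^+$. Choose an absolute constant $M_0\ge16$ such that $M\ge160t$ whenever $M\ge M_0$.

If $M<M_0$, consider $Ct$ paths through the block that share only the input. Each has all its weights equal to $1$ with probability at least $(2M_0+1)^{-3}$. For large $C$, a Chernoff bound gives $t$ such paths with probability at least $1-e^{-t}$, and they compute $x^+$. Now assume $M\ge M_0$.

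**Step 1: Selecting first-layer neurons.** Put $\tau=1/(20t)$ in case (a) and $\tau=1$ in case (b). Fix a second-layer neuron. Call a first-layer neuron *suitable* if its incoming weight exceeds $1/2$ and its weight to the fixed neuron lies in $[3\tau/4,\tau]$. This has probability at least $c\tau$, so $120t$ neurons are suitable with probability at least $1-e^{-t}$.

Condition on the second-layer weights and on which neurons are suitable. Their incoming weights are then independent and uniform on $S_\delta\cap(1/2,1]$, so Theorem 1 applies to the fixed neuron. We take a union bound over the $t$ second-layer neurons used below. For $x\le0$ all retained neurons output zero, so let $x>0$.

**Step 2: Case (a).** Take $A=1$ for $t$ second-layer neurons. Their preactivations are within $13\lambda(x)/30$ of $x$. By (1), their outputs equal $x$.

**Step 3: Case (b).** Let $s=Ct$ be the width. Call an edge between the last two layers *light* if its weight lies in $[1/(40t),1/(20t)]$. This has probability at least $c/t$.

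If the light edges contain no matching of size $t$, then the endpoints of a maximal matching show that deleting $t$ vertices from each side removes all of them. This has probability at most $4^se^{-c(s-t)^2/t}\le e^{-t}$ for large $C$. Otherwise, choose such a matching, using only the last layer's weights.

For a matched edge of weight $w$, apply Theorem 1 to its second-layer endpoint with $A=1/w$. The resulting preactivation lies in $[0,60t]$, so rounding changes it by at most $\delta/2$. Keep only the matched edge into the third-layer endpoint. The preactivation there differs from $x$ by at most
$$w\Big(\frac{13}{30}A\delta+\frac\delta2\Big)\le\Big(\frac{13}{30}+\frac1{40}\Big)\delta<\frac\delta2,$$
so the output is $x$. ∎

*Proof of Theorem 2.*

**Step 1: Copying all inputs.** Take $t\le n$ as in Lemma 2, and put $r=\lceil n/t\rceil$. Give each of the $2d_0$ quantities $x_j^\pm$ its own $2r$ disjoint blocks, and prune all edges between blocks. These blocks fit in the stated widths.

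For a given quantity, fewer than $r$ blocks succeed with probability at most $4^re^{-ctr}\le e^{-cn/2}$, since $C_0$ is large. Outside these events, one layer holds a group of $n$ exact copies of each $x_j^\pm$. The positions of the copies depend neither on later weights nor on the target.

**Step 2: Replicating the target.** We follow Burkholz (2022). Divide the hidden layer of width $nd_i$ into $d_i$ groups of size $n$, one for each target neuron.

Consider a neuron after the copying layers and a group in the preceding layer. Apply Lemma 1 to the $n$ weights between them, multiplied by $M$, with $N=M/2$, $\alpha=1/2$ and $K=2$. Their subset sums cover $S_\delta$, except with probability $e^{-cn}$. There are at most $2\ell d^2n$ such pairs. Since $n\ge C\log(d\ell/\delta)$, the events of both steps all hold with probability at least $1-e^{-cn}$, after decreasing $c$.

Now take any target. If a first-layer target neuron has weights $w_j$, prune each of its replicas so that the weights from the group of $x_j^\pm$ sum to $\pm w_j$. Each replica then has preactivation exactly $\sum_jw_jx_j$, and hence the same rounded output as the target neuron. Proceed in the same way through the later layers. By induction all preactivations agree with those of the target, and so do the outputs. ∎

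*Sketch of proof of Theorem 3.* For (a), a fraction of about $1/q$ of the weights cause no rounding at all, and we use only those. Part (b) says that this is essentially the only possibility.

Consider the inputs for which the target lies just above a rounding boundary. They form a coset of a finite group, and on this coset the error of a ticket must be almost nonnegative. Rounding errors average to almost zero on the coset, so they must nearly cancel at each point. Fourier analysis rules this out for hidden neurons that read several inputs. For neurons that read one input, we show that a cancellation among $s$ given neurons has probability at most $(Cs\log^2q/q)^s$. This is small enough for a union bound over all masks. The proofs are in Appendices B and C, and Theorem 4 is proved in Appendix D. ∎

### 4.1 Mixed Precision as a Special Case

At $\gamma=\delta^2$ we have $q=1$, and Theorem 3(a) gives logarithmic overparameterization, as in the mixed-precision setting of Kumar and Natale (2025, 2026). At $\gamma=\delta$ we have $q=1/\delta$, and all layers share one format.

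In between, suppose that the hidden layer has $k'$ fractional bits, with $k\le k'\le2k$. For one linear neuron with a fixed number $d_0\ge3$ of inputs, the width needed for success probability $1/2$ lies between
$$\Omega\big(2^{2k-k'}/k^2\big)\qquad\text{and}\qquad O\big(k\,2^{2k-k'}\big).$$
So two-layer networks of width polynomial in $k$ suffice exactly when $k'\ge2k-O(\log k)$.

## 5 Conclusion

Exact strong lottery tickets survive the rounding of activations, but the classical two-layer construction does not. That construction needs either twice as many bits or exponentially many neurons. A slightly deeper network needs neither, because it can use its own rounding to correct errors.

Three questions remain open. We prove the exponential lower bound at depth $\ell+1$ only for $\ell=1$. At depth $\ell+2$, our bounds leave a gap between $\log(1/\delta)$ and $\log^2(1/\delta)$. Finally, our model accumulates inner products exactly, and we do not treat arithmetic that rounds after every addition.

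## A RSSP Results

*Proof of Lemma 1.* First let $K=1$. Put $I=\{-N,\dots,N\}$, $\Sigma_0=\{0\}$ and $\Sigma_{i+1}=\Sigma_i\cup((\Sigma_i+Z_{i+1})\cap I)$.

Condition on $\Sigma_i$, and write $a=|\Sigma_i|$, $b=|I|-a$ and $Y=|\Sigma_{i+1}|-a$. Then $Y\le a$. Each uncovered point becomes covered with probability at least $\alpha a/|I|$, so $\mathbb EY\ge\alpha ab/|I|$. The potential $\Phi_i=b/a$ satisfies
$$\Phi_{i+1}=\Phi_i-\frac{Y|I|}{a(a+Y)}\le\Phi_i-\frac{Y|I|}{2a^2}.$$
Hence $\mathbb E\Phi_t\le2N(1-\alpha/2)^t$. If $\Sigma_t\ne I$, then $\Phi_t\ge1/(2N)$, and Markov's inequality gives the claim.

For general $K$, apply this to $K$ disjoint sets of $\lfloor t/K\rfloor$ variables and add the sums. ∎

*Proof of Theorem 1.* Call the first $118t$ indices the *bulk*, and arrange the other $2t$ into pairs $(i,i')$.

**Step 1: Rounding errors in the bulk.** Fix $X\in\{1,\dots,M\}$. As $a$ runs over $\mathbb Z_M$, the point $aX/M$ is uniform on a subgroup of $\mathbb R/\mathbb Z$ whose order is a power of two. The mean of $\|\cdot\|_{\mathbb Z}$ on such a subgroup is $0$ or $1/4$. The terms for $a$ and $M-a$ are equal, and the term for $a=M$ is zero. Therefore $\mathbb E\|u_iX\|_{\mathbb Z}\le1/4\le\mathbb Eu_i/3$.

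The variables $v_i(\|u_iX\|_{\mathbb Z}-u_i/3)$ are thus independent, have nonpositive means, and lie in intervals of length $\tau$. By Hoeffding's inequality and a union bound, except with probability $118tMe^{-t/236}$,
$$\sum_{i\le r}v_i\|u_iX\|_{\mathbb Z}\le\frac13\sum_{i\le r}v_iu_i+\frac{t\tau}2\qquad\text{for all }r\le118t\text{ and }1\le X\le M.\tag{2}$$

**Step 2: Subset sums of the pairs.** Let $z_i=\lfloor v_iu_i/(\tau\delta)\rfloor$. As $u_i$ runs through its $M/2$ values, $z_i$ increases in steps of at most one, from at most $M/2+1$ to at least $3M/4$. So it equals each integer in $(M/2,3M/4]$ with probability at least $2/M$.

It follows that $z_i-z_{i'}$ equals each integer in $[-M/8,M/8]$ with probability at least $(M/8)(2/M)^2=1/(2M)$. Apply Lemma 1 with $N=M/16$, $\alpha=1/16$ and $K=16$. Since $t\ge C\log M$, with probability at least $1-e^{-ct}$ inequality (2) holds and the subset sums of the $t$ differences cover $\{-M,\dots,M\}$. Assume both.

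**Step 3: Choosing the subset.** Let $b=\tau\delta\sum z_{i'}$, summed over the pairs, so that $0\le b\le t\tau$. Take the largest $r$ with $b+\sum_{i\le r}v_iu_i\le A$. Each term lies in $[3\tau/8,\tau]$, so $r<118t$, and the remainder $\eta=A-b-\sum_{i\le r}v_iu_i$ lies in $[0,\tau)$.

Write $\lfloor\eta/(\tau\delta)\rfloor$ as a subset sum of the differences. Let $S$ consist of $1,\dots,r$, the index $i$ from each pair used in this sum, and the index $i'$ from each other pair. The floor in the remainder lowers the total by less than $\tau\delta$, and removing the $t$ floors in the pairs raises it by less than $t\tau\delta$. Hence $|\sum_{i\in S}v_iu_i-A|\le t\tau\delta$.

**Step 4: Adding the errors.** Let $x\in D$ be positive. Since $x\le M\lambda(x)$, the error in the slope contributes at most $t\tau\lambda(x)$. By (1), rounding in the $t$ paired terms contributes at most $t\tau\lambda(x)/2$. By (1) and (2), rounding in the bulk contributes at most $(A/3+t\tau/2)\lambda(x)$. The total is at most $(A/3+2t\tau)\lambda(x)\le\frac{13}{30}A\lambda(x)$. ∎

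## B Upper Bound for One Extra Layer

In this appendix and the next, $G=\delta/\gamma$, so that $M=Gq$.

*Proof of Theorem 3(a).*

**Step 1: Neurons that do not round.** Split the inputs into $\lceil d_0/q\rceil$ sets of size at most $q$, and give each set $Cnq$ first-layer neurons. Such a neuron *serves* $x_j^\pm$ if $j$ is the only input of its set whose weight is a nonzero multiple of $1/G$, and this weight has sign $\pm$. This has probability at least
$$\frac G{2M+1}\Big(1-\frac1q\Big)^{q-1}\ge\frac cq,$$
with $0^0=1$. After its other incoming edges are pruned, the neuron outputs $ax_j^\pm/G$ without rounding, where $a$ is uniform on $\{1,\dots,G\}$.

Pair up the neurons serving $x_j^\pm$. Call a pair $(a,a')$ *good* if $a\le a'$, $a'>G/2$ and $\gcd(a,a')=1$. This has probability $G^{-2}\sum_{G/2<a'\le G}\varphi(a')$, where $\varphi$ is Euler's function. That quantity is positive and tends to $9/(4\pi^2)$, so it is at least $c$. By Chernoff bounds, each $x_j^\pm$ has $n$ good pairs, except with probability $e^{-n}$.

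**Step 2: Subset sums of pairs.** Suppose that a second-layer neuron has weights $\delta V,\delta V'$ from a good pair. Keeping both edges contributes $\gamma(aV+a'V)x_j^\pm$.

Fix an integer $|z|\le GM/4$. At least $M/G$ integers $V\in[-M/2,M/2]$ satisfy $aV\equiv z\pmod{a'}$, and each gives an integer $V'=(z-aV)/a'$ with $|V'|\le M$. Hence $\mathbb P(aV+a'V'=z)\ge1/(9GM)$.

Apply Lemma 1 with $N=GM/8$, $\alpha=1/36$ and $K=8$. Except with probability $e^{-cn}$, the neuron can realize every coefficient of $x_j^\pm$ in $\gamma\mathbb Z\cap[-1,1]\supseteq S_\delta$. A union bound and Step 2 of the proof of Theorem 2 complete the argument. ∎

## C Lower Bound for One Extra Layer

We prove Theorem 3(b). We may assume $q\ge4$ and $1\le m\le q$, since the bound is otherwise trivial. Choose three inputs whose target weights are odd multiples of $\delta$, and set all other inputs to zero.

We pass to integers. The input is $\delta\mathbf X$, where $\mathbf X\in\mathbb Z^3$ and $|X_j|\le M/2$. The target weights are $\delta\mathbf W$, where $W_1,W_2,W_3$ are odd. Hidden neuron $i$ has output weight $\delta V_i$ and, after pruning, incoming weights $\delta\mathbf U_i$. The preactivations of the target and of the hidden neurons have absolute value at most $3/2$, so they do not saturate.

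Let $Q'$ be the rounding of the hidden layer. For integers $|y|\le3M^2/2$, define
$$R(y)=\frac{Q'(\sigma(\delta^2y))-Q'(\sigma(-\delta^2y))}\gamma,\qquad\rho(y)=R(y)-\frac yq.$$
Both functions are odd, and $R(y)$ is an integer nearest to $y/q$.

Define $\psi$ on $\mathbb Z_q$ by $\psi(y)=-y/q$ for $|y|<q/2$ and $\psi(q/2)=0$. Then
$$|\rho(y)-\psi(y)|=\tfrac12\,\mathbb I[y\equiv q/2\bmod q].\tag{3}$$

For $h\in\mathbb Z_q$, let $|h|$ be its distance to $0$, and let $r_h=\gcd(h,q)$. Write $\psi(y)=\sum_h\hat\psi(h)e^{2\pi\mathrm ihy/q}$. The classical finite Fourier expansion of the sawtooth (Rademacher and Grosswald, 1972) gives $\hat\psi(0)=0$ and $|\hat\psi(h)|=|\cot(\pi h/q)|/(2q)$ for $h\ne0$. Thus
$$|\hat\psi(h)|\le\frac1{2\pi|h|}\quad(h\ne0),\qquad|\hat\psi(1)|\ge\frac18.\tag{4}$$
Grouping terms by the power of two $r_h$ gives
$$\sum_hr_h\le Cq\log q,\qquad\sum_{h\ne0}\frac{\sqrt{r_h}}{|h|}\le C\log q.\tag{5}$$
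Finally, a uniform integer in $[-M,M]$ lies in each residue class modulo $q$ with probability at most $2/q$.

### C.1 A one-sided constraint

Let $\mathbf Y$ be uniform on $\{\mathbf Y\in\mathbb Z_M^3:\mathbf W\cdot\mathbf Y=M/2+1\}$. Let $X_j$ be the representative of $Y_j$ in $[-M/2,M/2]$, with an independent fair sign when $Y_j=M/2$. Since each $W_j$ is invertible modulo $M$, any two coordinates of $\mathbf Y$ are independent and uniform. So the $X_j$ are pairwise independent and symmetric. We write $\mathbb E_{\mathbf X}$ for the expectation over this input.

**Lemma 3.** *Suppose that a subnetwork computes the target, and let $S$ be the set of hidden neurons whose output edge is kept. For every value of $\mathbf X$,*
$$H(\mathbf X):=\sum_{i\in S}V_iR(\mathbf U_i\cdot\mathbf X)-2G\,\mathbf W\cdot\mathbf X\ \ge\ -2G.$$

*Proof.* The target preactivation is $\delta^2\mathbf W\cdot\mathbf X=\delta(b+1/2+1/M)$ for an integer $b$. So the target outputs $\delta(b+1)$ at $\mathbf X$ and $-\delta(b+1)$ at $-\mathbf X$. The output preactivation $P$ of the subnetwork must then satisfy $P(\mathbf X)\ge\delta(b+1/2)$ and $P(-\mathbf X)\le-\delta(b+1/2)$. Hence
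$$\delta\gamma\sum_{i\in S}V_iR(\mathbf U_i\cdot\mathbf X)=P(\mathbf X)-P(-\mathbf X)\ge2\delta^2(\mathbf W\cdot\mathbf X-1).$$
Divide by $\delta\gamma=\delta^2/G$. ∎

### C.2 Neurons with several inputs

**Lemma 4.** *With probability at least $1-Cm\log q/q$, in every subnetwork that computes the target, each neuron of $S$ keeps at most one of its three incoming edges.*

*Proof.*

**Step 1: Characters.** For $\boldsymbol\xi\in\mathbb Z_q^3$, let $\chi_{\boldsymbol\xi}=e^{2\pi\mathrm i\,\boldsymbol\xi\cdot\mathbf X/q}$. Put $\Lambda=\mathbb Z_q\mathbf W$ and $\Lambda_j=\Lambda+\mathbb Z_q\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector. Orthogonality of characters gives
$$|\mathbb E_{\mathbf X}\chi_{\boldsymbol\xi}|=\mathbb I[\boldsymbol\xi\in\Lambda],\qquad\mathbb E_{\mathbf X}[\chi_{\boldsymbol\xi}\mid X_j]=0\quad\text{if }\boldsymbol\xi\notin\Lambda_j.\tag{6}$$

Set $\beta(0)=1/q$ and $\beta(h)=1/|h|$ for $h\ne0$. By (4), $|\hat\psi(h)|+1/q\le\beta(h)$ for all $h$, and $|\hat\psi(h+1)|\le\beta(h)$ for $h\ne0$. Define
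$$\mu(\mathbf U)=\sum_{h:\ h\mathbf U\in\Lambda}\beta(h),\qquad\nu(\mathbf U,\mathbf U')=\sum_{h:\ h\mathbf U'-\mathbf U\in\Lambda}|\hat\psi(h)|.$$
All Fourier coefficients of the indicator in (3) have modulus $1/q$. Therefore (6) gives
$$\mathbb E_{\mathbf X}|(\rho-\psi)(\mathbf U\cdot\mathbf X)|\le\mu(\mathbf U),\qquad|\mathbb E_{\mathbf X}\,\rho(\mathbf U\cdot\mathbf X)|\le\mu(\mathbf U).\tag{7}$$

**Step 2: A good event.** A neuron can keep at least two of its three edges in four ways. Call the resulting $4m$ random vectors *candidates*.

Any coordinate plane of $\mathbb Z_q^3$ maps isomorphically onto $\mathbb Z_q^3/\Lambda$, because the remaining entry of $\mathbf W$ is odd. So a candidate $\mathbf U$ lies in any given class modulo $\Lambda$ with probability at most $4/q^2$. In particular, $\mathbb P(\mathbf U\in\Lambda_j)\le4/q$ and $\mathbb P(h\mathbf U\in\Lambda)\le4r_h^2/q^2$.

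Since $\beta(h)\le1/r_h$, (5) gives $\mathbb E\mu(\mathbf U)\le C\log q/q$. Candidates $\mathbf U,\mathbf U'$ of different neurons are independent, so $\mathbb E\nu(\mathbf U,\mathbf U')\le C\log q/q^2$.

Recall that $m\le q$. By Markov's inequality and union bounds, the following all hold with probability at least $1-Cm\log q/q$.

1. The sum of $\mu$ over all candidates, plus the sum of $\nu$ over all ordered pairs of candidates of different neurons, is at most $1/100$.
2. No candidate lies in $\Lambda_1\cup\Lambda_2\cup\Lambda_3$.
3. Every $|V_i|$ exceeds $32G$.

This event does not depend on a mask. Assume that it holds.

**Step 3: The largest coefficient.** Take a subnetwork that computes the target. Let $T\subseteq S$ be the set of neurons that keep at least two edges. There are odd functions $F_1,F_2,F_3$ such that
$$H(\mathbf X)=\sum_{j=1}^3F_j(X_j)+\sum_{i\in T}V_i\,\rho(\mathbf U_i\cdot\mathbf X).$$
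Suppose that $T\ne\emptyset$. Choose $i\in T$ with $V^*=|V_i|$ largest, and put $\chi=\chi_{-\mathbf U_i}$.

Each $F_j(X_j)$ has mean zero, so $\mathbb E_{\mathbf X}H\le V^*/100$ by (7). Moreover $\mathbb E_{\mathbf X}\chi=0$, and $H+2G\ge0$ by Lemma 3. Hence
$$|\mathbb E_{\mathbf X}[H\chi]|=|\mathbb E_{\mathbf X}[(H+2G)\chi]|\le\mathbb E_{\mathbf X}[H+2G]\le\frac{V^*}{100}+2G.$$

We now bound the same quantity from below. The functions $F_j$ contribute zero, by (6) and property 2. Replacing $\rho$ by $\psi$ changes the expectation by at most $V^*\sum_{i'\in T}\mu(\mathbf U_{i'})$, by (7). After we expand $\psi$:

- the frequency $h=1$ of neuron $i$ contributes a term of modulus at least $V^*/8$;
- the other frequencies of neuron $i$ contribute at most $V^*\mu(\mathbf U_i)$;
- each other neuron $i'\in T$ contributes at most $V^*\nu(\mathbf U_i,\mathbf U_{i'})$.

By property 1, $|\mathbb E_{\mathbf X}[H\chi]|\ge V^*(1/8-2/100)$. The two bounds give $V^*<22G$, which contradicts property 3. ∎

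### C.3 Neurons with one input

Let $\mathcal H$ be the space of real functions on the integers of $(-q/2,q/2]$, with the $L^2$ norm of the uniform probability measure. Write $\rho_a(y)=\rho(ay)$ and $\psi_a(y)=\psi(ay)$.

**Lemma 5.** *Let $E\subseteq\mathcal H$ be a subspace of dimension at most $s$, where $s\ge1$, and let $a$ be a uniform integer in $[-M,M]$. Then*
$$\mathbb P\big(\operatorname{dist}(\rho_a,E)<1/12\big)\le Cs\log^2q/q.$$

*Proof.* Regard $f\in\mathcal H$ as a function on $\mathbb Z_q$. Then $\langle\psi_a,f\rangle=\sum_h\hat\psi(h)\overline{\hat f(ha)}$, and $\sum_{a\in\mathbb Z_q}|\hat f(ha)|^2\le r_h\|f\|^2$. Minkowski's inequality, (4) and (5) give
$$\sum_{a\in\mathbb Z_q}\langle\psi_a,f\rangle^2\le\Big(\sum_h|\hat\psi(h)|\sqrt{r_h}\Big)^2\|f\|^2\le C\log^2q\,\|f\|^2.$$
Summing over an orthonormal basis of $E$ shows that the orthogonal projection $\Pi$ onto $E$ satisfies $\mathbb E\|\Pi\psi_a\|^2\le Cs\log^2q/q$. By (3) and (5), $\mathbb E\|\rho_a-\psi_a\|^2\le\mathbb Er_a/q\le C\log q/q$.

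Except with probability $4/q$, the order $L$ of $a$ in $\mathbb Z_q$ is at least $4$. In that case
$$\|\psi_a\|^2=\frac{(L-1)(L-2)}{12L^2}\ge\frac1{32}>\frac1{36}.$$
By Markov's inequality, outside an event of the stated probability we have $\|\psi_a\|>1/6$, $\|\Pi\psi_a\|\le1/24$ and $\|\rho_a-\psi_a\|\le1/24$. The triangle inequality finishes the proof. ∎

*Proof of Theorem 3(b).*

**Step 1: A pointwise bound.** Work on the event of Lemma 4, and suppose that a subnetwork computes the target. Then $H=\sum_jF_j(X_j)$ with odd functions $F_j$. Let $\delta a_i$ be the unpruned weight from the first input to neuron $i$, and let $S_1\subseteq S$ be the set of neurons that keep this edge. Then
$$F_1(y)=\sum_{i\in S_1}V_iR(a_iy)-2GW_1y.$$
Pairwise independence, symmetry and Lemma 3 give $F_1(y)=\mathbb E_{\mathbf X}[H\mid X_1=y]\ge-2G$. Since $F_1$ is odd, $|F_1(y)|\le2G$ for all integers $|y|\le M/2$.

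The set $S_1$ is nonempty, because otherwise $|F_1(M/2)|\ge GM>2G$. Let $\iota\in\mathcal H$ be the function $\iota(y)=y$. We have shown that some nonempty set $S_1$ satisfies
$$\Big\|\sum_{i\in S_1}V_i\rho_{a_i}+\theta\iota\Big\|\le2G\qquad\text{for some }\theta\in\mathbb R.\tag{8}$$

**Step 2: One fixed set.** We bound the unconditional probability of (8) for a fixed set, say $\{1,\dots,s\}$. Let $E_i$ be the span of $\iota,\rho_{a_1},\dots,\rho_{a_i}$. Call $i$ *near* if $\operatorname{dist}(\rho_{a_i},E_{i-1})<1/12$, and *far* otherwise. Put $p_s=Cs\log^2q/q$, with $C$ large.

Reveal the $a_i$ in increasing order. By Lemma 5, any given $b$ indices are all near with probability at most $p_s^{\,b}$.

Now condition on all the $a_i$, and reveal the $V_i$ in decreasing order. If $i$ is far, let $f_i$ be a unit vector in $E_i$ orthogonal to $E_{i-1}$. Then $|\langle\rho_{a_i},f_i\rangle|\ge1/12$, and (8) implies
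$$\Big|V_i\langle\rho_{a_i},f_i\rangle+\sum_{i'>i}V_{i'}\langle\rho_{a_{i'}},f_i\rangle\Big|\le2G.$$
This confines $V_i$ to an interval of length at most $48G$, determined by the variables already revealed. Its conditional probability is at most $(48G+1)/(2M+1)\le25/q\le p_s$.

So each index, near or far, costs a factor $p_s$. Summing over the $2^s$ possible sets of near indices, we find that (8) has probability at most $(2p_s)^s$.

**Step 3: All sets.** The probability that some nonempty set satisfies (8) is at most
$$\sum_{s=1}^m\binom ms(2p_s)^s\le\sum_{s\ge1}\Big(\frac{Cm\log^2q}q\Big)^s.$$
If the ratio of this series is at most $1/2$, its sum is at most twice the ratio. Otherwise the theorem is trivial after increasing $C$. Adding the failure probability of Lemma 4 completes the proof. ∎

## D Lower Bound at Every Depth

*Proof of Theorem 4.* We find two consecutive inputs $\delta X$ and $\delta(X+1)$, with $0\le X<M$, on which every unpruned first-layer neuron takes the same value. Since only one coordinate of the input is nonzero, no subnetwork can then distinguish them.

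**Step 1: A condition for a collision.** Let $\delta a_i$ be the weight from the first input to neuron $i$. Neurons with $a_i\le0$ output zero, and we discard them. Except with probability $m/M$, no $a_i$ equals $M$. For each remaining neuron, let $L_i$ be the power of two with $L_i\le M-a_i<2L_i$.

In this appendix, $|z|$ is the distance from $z$ to $0$ in $\mathbb Z_{2M}$. Suppose that $|a_i(2X+1)|<L_i$. Then the midpoint of $a_iX/M$ and $a_i(X+1)/M$ is at distance less than $(M-a_i)/(2M)$ from an integer. Both numbers are therefore at distance less than $1/2$ from that integer, and neuron $i$ takes the same value on the two inputs.

**Step 2: The main term.** Let $\omega=\prod_iL_i/(2M)$. Each neuron contributes to $\omega^{-1/2}$ an independent factor with mean at most $1+\sum_L(L/2M)^{1/2}\le3$, where $L$ runs over the powers of two up to $M/2$. Therefore $\mathbb P(\omega<M^{-1/4})\le3^mM^{-1/8}\le M^{-1/16}$ if $c$ is small.

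Condition on the discarded neurons and on all the $L_i$, and assume $\omega\ge M^{-1/4}$. Then each $L_i\ge M^{3/4}$. The $a_i$ remain independent, and $a_i$ is uniform on $L_i$ consecutive integers.

**Step 3: The error term.** Let $f_i(z)=\max(0,1-|z|/L_i)$ on $\mathbb Z_{2M}$. Its Fourier coefficients are nonnegative and sum to one. They satisfy $\hat f_i(0)=L_i/(2M)$ and, for $h\ne0$,
$$\hat f_i(h)=\frac{\sin^2(\pi hL_i/2M)}{2ML_i\sin^2(\pi h/2M)}\le\min\Big(\frac{L_i}{2M},\frac M{2L_i|h|^2}\Big)\le\frac1{2|h|}.$$
Expanding each $f_i$ gives
$$\frac1M\sum_{X=0}^{M-1}\prod_if_i\big(a_i(2X+1)\big)\ge\omega-\zeta,\qquad\zeta=\sum_{\mathbf h\ne\mathbf 0}\prod_i\hat f_i(h_i)\ \mathbb I\Big[\sum_ih_ia_i\equiv0\bmod M\Big].$$
If $h_i\ne0$, then given the other weights, the congruence holds with probability at most $\gcd(h_i,M)/M+1/L_i$. Hence
$$\mathbb E\zeta\le\sum_i\Big(\frac1{L_i}+\sum_{h\ne0}\frac{\gcd(h,M)}{2|h|M}\Big)\le m\Big(M^{-3/4}+\frac{C\log^2M}M\Big).$$
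By Markov's inequality, $\zeta<\omega$ except with probability $CmM^{-1/2}$. In that case some $X$ makes every factor $f_i$ positive, which is the required collision. The failure probabilities add up to at most $CM^{-1/16}$. ∎
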